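\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\col}{col}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}

\title{Data-Driven Output-Feedback Reference Governor\\ without a Common Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper replaces the common contraction condition in Nguyen's data-driven reference governor by Schur stability of each model in a compact set. The plant has constant unknown coefficients, bounded disturbances, and bounded sensor errors. For a prescribed steady-state margin $\gamma>0$, a governor that examines $O(\log(1/\gamma))$ past samples is recursively feasible and safe from certified initialization. Among references with this margin, it rejects only those that are unsafe to hold for some fixed compatible model. If the reference set is convex, it reaches every constant request with this margin in $O(1/\gamma)$ samples. If, in addition, models are pruned online and the errors repeatedly approach all their extreme patterns, finite-time attainment needs a margin above $\gamma$ only for the true plant, at the starting reference and at the request. Schur stability is necessary for a safe hold when the disturbance bound is positive and the output constraint set is bounded. On an explicit family, the window length is asymptotically optimal among governors that justify each step by recent data. The exact test has infinitely many inequalities. A finite version on a $\delta$-net of models loses $O(\delta)$ in margin, at a cost exponential in the number of uncertain parameters.
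\end{abstract}

\section{Introduction}

A reference governor forwards to a stabilized loop only as much of each request as the constraints allow. The usual test asks whether a candidate reference could be held forever. For a known linear model, \citet{gt91} study the resulting admissible set and reduce it to finitely many inequalities by giving up a small steady-state margin. \citet{kg98} treat bounded disturbances, and \citet{gk99} obtain governors with recursive feasibility and finite-time convergence.

When the coefficients are uncertain, the admissible set is commonly made invariant under every model at every step. \citet{cma00} develop command governors for polytopic uncertainty. In adaptive model predictive control (MPC), \citet{lu21} assume a polytope that contracts under all models, and the data-driven tubes of \citet{wa26} rest on a uniform stability certificate. \citet{ng26} constructs a data-driven reference governor (DDRG) for a compact set of input--output models consistent with a record. Theorems~5 and~6 of that paper give recursive feasibility and constraint satisfaction with exact and noisy measurements. They assume that a propagation gain $q$, which bounds all models in one norm, is less than one. That paper does not claim attainment of requests. It splits the conservatism of its certificate into an information loss, caused by the retained models, and a propagation loss, caused by the tube. The second dominates in its reported example.

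Other designs avoid a common invariant set. \citet{bm98} govern plants described by sets of impulse or step responses, and \citet{ta14} combine finite impulse response models with online set-membership identification. \citet{sc25} obtain output-feedback MPC from integral quadratic constraints, which give sufficient robustness certificates. \citet{gk02} dispense with invariance by keeping the previous reference whenever the test fails. That device would preserve safety here too, but a test on the current history alone can reject an admissible request forever, as Section~\ref{sec:limits} shows.

Past measurements can restore recursive feasibility. For a known model, \citet{bma18} use set-valued state estimates built from fewer measurements at more distant prediction steps. Our certificate uses their arrangement, applied jointly to the model and the output history. \citet{sc26} recover feasibility for inconsistent multi-step predictors by reusing predictions made from earlier states.

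Online identification addresses the information loss. \citet{bct98} and \citet{lu21} prove convergence of set-membership estimates under tight disturbance bounds and persistent excitation. \citet{ch23} give a parameter-adaptive governor with probabilistic guarantees, and \citet{og26} study governors for online-identified models numerically. We use the tight-bound argument without exciting the reference. As in self-tuning regulation \citep{aw73}, the quantity needed for control is learned even if the coefficients are not.

We construct a governor for the plant class of \citet{ng26}, treating exact and noisy measurements together. The model set is compact, each of its members is Schur stable, and the initial hold is certified. There are three contributions.

\begin{enumerate}
\item \textbf{Recursive feasibility without contraction or propagation loss.}
For each $\gamma>0$, a test on $O(\log(1/\gamma))$ past samples is recursively feasible and safe, even with the model set kept fixed. It accepts every reference that has steady-state margin $\gamma$ and is safe to hold for each fixed compatible model. It applies to families for which no nonempty admissible set of current histories is invariant under all models.

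\item \textbf{Attainment of requests.}
For a convex reference set and requests with margin $\gamma$, we bound the number of modified requests in terms of their total variation. A constant request is reached in $O(1/\gamma)$ samples. With online pruning and sufficiently rich errors, finite-time attainment requires only that the true plant have enough margin at both ends of the reference segment.

\item \textbf{Necessity of the stability condition and the window.}
With a positive disturbance bound and a bounded output constraint set, a safe hold forces Schur stability. For an explicit family and governors whose steps are justified by a window of data, our window length is optimal, including the leading constant.
\end{enumerate}

The construction has two costs. It excludes references with margin below $\gamma$. Its exact test also involves nonconvex optimization over the models, and our finite replacement grows exponentially with the number of uncertain parameters. The tube certificate of \citet{ng26} is generally cheaper to evaluate.

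Section~\ref{sec:setup} fixes the assumptions. Section~\ref{sec:cert} builds the certificate and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sec:bank} gives the finite implementation, Section~\ref{sec:limits} proves the necessity results, and Section~\ref{sec:num} revisits the benchmark of \citet{ng26}.

\section{Problem setup}
\label{sec:setup}

\subsection*{Notation}
The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. For a row $f$, $\|f\|_1$ is the sum of its absolute entries. We write $X_l$ for row $l$ of $X$, $\col$ for vertical stacking, and $t_+=\max\{t,0\}$.

\subsection{System and prior knowledge}
The output $y_k\in\mathbb R^p$ and applied reference $v_k\in\mathbb R^m$ satisfy
\begin{equation}
 y_{k+1}=\Theta\phi_k+w_k,\qquad w_k\in\cW=\{w:\|w\|\le\bar w\},
 \label{eq:plant}
\end{equation}
where $\Theta$ is constant and unknown. For a known $L\ge0$,
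\[
 \phi_k=\col(z_k,\bv_k),\qquad z_k=\col(y_k,\ldots,y_{k-L}),\qquad
 \bv_k=\col(v_k,\ldots,v_{k-L}).
\]
Let $u_k=\col(v_{k-1},\ldots,v_{k-L})$, and let $\one v$ stack $L+1$ copies of $v$.

Partition a candidate model as $M=[\,F_M\ \ G_M\,]$, conformably with $\phi_k$. With $S$ the block down-shift, put
\[
 E=\col(I_p,0),\qquad C=E^\top,\qquad A_M=S+EF_M,\qquad B_M=EG_M .
\]
A \emph{trajectory of $M$} under given references is a sequence satisfying
\[
 x_{t+1}=A_Mx_t+B_M\bv_t+Ew_t
\]
for some $w_t\in\cW$. In particular, $(z_k)$ is a trajectory of $\Theta$.

\subsection{Available data and measurements}
The governor knows the applied references and observes $\widetilde y_k=y_k+\nu_k$ for $k\ge-L$, where
\[
 \nu_k\in\mathcal N=\{\nu:\|\nu\|\le\epsilon\},\qquad\epsilon\ge0 .
\]
The measured versions of $z_k$ and $\phi_k$ are $\widetilde z_k$ and $\widetilde\phi_k$.

The offline record and prior restrictions enter only through a compact set $\cP$ containing $\Theta$. It can be the data-consistent set of \citet{ng26} or that paper's outer set for a noisy record. Except in Proposition~\ref{prop:necessary}, we assume
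\begin{equation}
 \varrho:=\max_{M\in\cP}\ (\text{spectral radius of }A_M)<1 .
 \label{eq:schur}
\end{equation}
Neither a nominal model nor unit steady-state tracking is required.

Fix $\lambda\in(\varrho,1)$. The resolvent of $A_M$ is bounded on the circle of radius $\lambda$, uniformly over $\cP$. Cauchy's formula therefore gives $c\ge1$ with
\[
 \|A_M^j\|\le c\lambda^j,\qquad M\in\cP,\quad j\ge0 .
\]
Put $\Gamma=c/(1-\lambda)$ and choose $g\ge\max_{M\in\cP}\|G_M\|$. Note that $\|F_M\|\le\|A_M\|\le c$.

\subsection{Constraints and objective}
The constraints are $Hy_k\le h$ and $v_k\in\cV$, with $\cV$ compact. We discard zero rows of $H$ and scale the remaining $n_c\ge1$ rows so that $\|H_i\|_1=1$. Subject to these constraints, $v_k$ should follow a request $r_k\in\mathbb R^m$.

Let $V$ bound the norms of the points of $\cV$ and of the initially stored references. Choose
\begin{equation}
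 R\ge\max\bigl\{V,\ c(\|\widetilde z_0\|+\epsilon)+\Gamma(gV+\bar w)\bigr\}.
 \label{eq:R}
\end{equation}
Expanding the recursion shows that $\|z_k\|\le R$ whenever $v_0,\ldots,v_{k-1}\in\cV$. Asymptotic statements in $\gamma$ and $\delta$ keep the data of this section fixed.

\section{Finite-Window Constraint Certification}
\label{sec:cert}

\subsection{Fixed-model envelopes and steady-state margins}

Start model $M$ at output history $x$ with stored references $u$, and hold $v$. Let $b_{i,j}(M,x,u,v)$ be the largest value of $H_iCx_j$ over disturbance sequences. It equals the disturbance-free value plus $\bar w\sum_{t<j}\|H_iCA_M^tE\|_1$, so it is affine in $(x,u,v)$ and continuous in $M$. This is the fixed-model envelope of \citet{ng26}.

For $M\in\cP$, define the equilibrium history and regressor by
\[
 \bar z(M,v)=(I-A_M)^{-1}B_M\one v,\qquad
 \bar\phi(M,v)=\col(\bar z(M,v),\one v).
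\]
The \emph{steady-state margin} is
\begin{equation}
 \sigma(M,v)=\min_i\Bigl\{h_i-H_iC\bar z(M,v)
   -\bar w\sum_{t\ge0}\|H_iCA_M^tE\|_1\Bigr\}.
 \label{eq:sigma}
\end{equation}

\begin{proposition}[Steady-state margins]
\label{prop:margin}
Let $M\in\cP$ and $v\in\cV$.
\begin{enumerate}
\item \textit{Regularity.} The margin is continuous on $\cP\times\mathbb R^m$ and concave in its second argument. For all $x,u$, $\min_i\{h_i-b_{i,j}(M,x,u,v)\}$ tends to $\sigma(M,v)$ as $j\to\infty$.

\item \textit{Transient bound.} Every trajectory $x_{t_0},\ldots,x_T$ of $M$ with $\|x_{t_0}\|\le R$ satisfies
\begin{equation}
 H_iCx_T\le h_i-\sigma(M,v)+2cR\lambda^{T-t_0}
 +cg\sum_{t=t_0}^{T-1}\lambda^{T-1-t}\|\bv_t-\one v\|.
 \label{eq:transient}
\end{equation}
In particular, if $\|x\|\le R$, $\|u\|\le V$, and $j\ge L$, then
\begin{equation}
 b_{i,j}(M,x,u,v)\le h_i-\sigma(M,v)+4cR\lambda^{j-L}.
 \label{eq:tail}
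\end{equation}

\item \textit{Model comparison.} Put $\Delta=\Theta-M$ and $\theta_l=\sum_{t\ge0}\|(F_\Theta-F_M)_lA_\Theta^tE\|_1$. Then
\begin{equation}
 |\sigma(\Theta,v)-\sigma(M,v)|
 \le\Gamma\max_l\bigl\{|\Delta_l\bar\phi(\Theta,v)|+\bar w\theta_l\bigr\}.
 \label{eq:compare}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Regularity.} The series in \eqref{eq:sigma} converges uniformly on $\cP$, and each expression in braces is affine in $v$. This gives continuity and concavity. With $\bar z=\bar z(M,v)$, every trajectory obeys
\begin{equation}
 x_T-\bar z=A_M^{T-t_0}(x_{t_0}-\bar z)
 +\sum_{t=t_0}^{T-1}A_M^{T-1-t}\bigl(B_M(\bv_t-\one v)+Ew_t\bigr).
 \label{eq:expand}
\end{equation}
Under a held reference the disturbance-free part tends to zero, which gives the limit.

\textit{Transient bound.} We have $\|\bar z\|\le\Gamma gV\le R$. Apply $H_iC$ to \eqref{eq:expand} and bound the disturbance terms by the series in \eqref{eq:sigma}. This proves \eqref{eq:transient}. Under a held reference, only the first $L$ differences $\bv_t-\one v$ can be nonzero, and each has norm at most $2V$. For $T-t_0=j\ge L$, the last term of \eqref{eq:transient} is thus at most $2\Gamma gV\lambda^{j-L}\le2R\lambda^{j-L}$. This proves \eqref{eq:tail}.

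\textit{Model comparison.} Subtracting the equilibrium equations and telescoping the matrix powers give
\[
\begin{aligned}
 \bar z(\Theta,v)-\bar z(M,v)&=\sum_{t\ge0}A_M^tE\,\Delta\bar\phi(\Theta,v),\\
 A_\Theta^t-A_M^t&=\sum_{s=0}^{t-1}A_M^{t-1-s}E(F_\Theta-F_M)A_\Theta^s .
\end{aligned}
\]
Fix $i$ and let $\pi_l$ be the sum over $t\ge0$ of the absolute $l$th entry of $H_iCA_M^tE$. By these identities, the $i$th expressions in \eqref{eq:sigma} for the two models differ by at most
$\sum_l\pi_l(|\Delta_l\bar\phi(\Theta,v)|+\bar w\theta_l)$.
Since $\sum_l\pi_l\le\Gamma$, \eqref{eq:compare} follows.
\end{proof}

\subsection{Window admissibility}

Choose $\gamma>0$ and an integer $N\ge\max\{1,L\}$ with
\begin{equation}
 4cR\lambda^{N-L}\le\gamma .
 \label{eq:N}
\end{equation}
The least such $N$ is $\log(1/\gamma)/\log(1/\lambda)+O(1)$ as $\gamma\to0$.

At time $k$ the governor uses a compact model set $\cP_k$, where
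\[
 \cP_0=\cP,\qquad\Theta\in\cP_{k+1}\subseteq\cP_k .
\]
The \emph{fixed} design takes $\cP_k=\cP$ throughout. Define
\[
 \sigma_k(v)=\min_{M\in\cP_k}\sigma(M,v),\qquad
 \cV_k=\{v\in\cV:\sigma_k(v)\ge\gamma\}.
\]
The functions $\sigma_k$ are continuous, concave, and nondecreasing in $k$.

For an integer $a\ge0$, let $\cI_k^a$ collect the explanations of the last $a$ transitions. A pair $(M,x)$ belongs to $\cI_k^a$ if $M\in\cP_k$ and some trajectory of $M$ under the applied references satisfies
\begin{equation}
 x_k=x,\qquad \|x_t\|\le R,\qquad\|x_t-\widetilde z_t\|\le\epsilon,
 \qquad (k-a)_+\le t\le k .
 \label{eq:explain}
\end{equation}
The set $\cI_k^0$ uses only the current measured history. The references that are safe to hold for each fixed model in $\cP_k$ form
\[
 \cO_k=\bigl\{v\in\cV:\ b_{i,j}(M,x,u_k,v)\le h_i
 \ \text{ for all } i,\ j\ge1,\ (M,x)\in\cI_k^0\bigr\}.
\]
This test has no propagation loss, but it need not be recursively feasible. At the next sample it would restart each model from a history that a different model may have produced.

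To avoid this, we certify the output at time $k+j$ using only data from time $k+j-N$ onward. The start of this window does not move as $k$ advances toward the predicted time. The \emph{window-admissible set} is
\begin{equation}
 \cC_k=\bigl\{v\in\cV_k:\ b_{i,j}(M,x,u_k,v)\le h_i
 \ \text{ for all } i,\ 1\le j\le N,\ (M,x)\in\cI_k^{N-j}\bigr\}.
 \label{eq:C}
\end{equation}
Given $\cP_k$, it depends on at most $N+L$ recent samples.

\begin{proposition}[Window certificate]
\label{prop:window}
Suppose that $v_0,\ldots,v_{k-1}\in\cV$.
\begin{enumerate}
\item \textit{Set properties.} The set $\cC_k$ is compact, and it is convex if $\cV$ is convex. Moreover,
\begin{equation}
 \cO_k\cap\cV_k\subseteq\cC_k ,
 \label{eq:inclusion}
\end{equation}
with equality at $k=0$.

\item \textit{Safety and hold invariance.} If $v_k\in\cC_k$, then $Hy_{k+1}\le h$ and $v_k\in\cC_{k+1}$.

\item \textit{Slow motion.} Let $k\ge N+L$ and $v\in\cV_k$. Define
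\[
 m_k(v)=\|v-v_{k-1}\|+\sum_{s=k-N-L}^{k-1}\lambda^{(k-s-L)_+}\|v_s-v_{s-1}\|.
\]
If $2\Gamma g\,m_k(v)\le\gamma$, then $v\in\cC_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Set properties.} The set $\cC_k$ is the intersection of $\cV$ with the solution sets of affine inequalities. Inclusion \eqref{eq:inclusion} follows from $\cI_k^a\subseteq\cI_k^0$. At $k=0$ all the sets $\cI_0^a$ coincide, and \eqref{eq:tail} and \eqref{eq:N} supply the tests with $j>N$ for every $v\in\cV_0$.

\textit{Safety.} The actual histories satisfy \eqref{eq:explain}, so $(\Theta,z_k)\in\cI_k^{N-1}$. The test with $j=1$ gives $Hy_{k+1}\le h$.

\textit{Hold invariance.} First, $v_k\in\cV_k\subseteq\cV_{k+1}$. Let $1\le j<N$ and $(M,x')\in\cI_{k+1}^{N-j}$. Its witness trajectory starts at time $(k+1-N+j)_+\le k$. Deleting the last point leaves a witness for a pair $(M,x)\in\cI_k^{N-j-1}$, because $\cP_{k+1}\subseteq\cP_k$. The history $x'$ is a successor of $x$ under the same model $M$, the reference $v_k$, and a disturbance in $\cW$. Hence
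\[
 b_{i,j}(M,x',u_{k+1},v_k)\le b_{i,j+1}(M,x,u_k,v_k)\le h_i .
\]
For $j=N$, every $(M,x')\in\cI_{k+1}^0$ has $\|x'\|\le R$ and $\sigma(M,v_k)\ge\gamma$. The test then follows from \eqref{eq:tail} and \eqref{eq:N}.

\textit{Slow motion.} Fix $1\le j\le N$ and $(M,x)\in\cI_k^{N-j}$. Put $T=k+j$ and $t_0=T-N\ge0$. Within this step, set $v_t=v$ for $t\ge k$ and $d_s=\|v_s-v_{s-1}\|$. Extend the witness to time $T$ with any admissible disturbances. For $t_0\le t<T$,
\[
 \|\bv_t-\one v\|\le\sum_{s=t-L+1}^{k}d_s ,
\]
and every index in this sum is at least $k-N-L$. Substitute into the last term of \eqref{eq:transient}. The coefficient of $d_s$ is at most
\[
 cg\sum_{t\le\min\{T-1,\,s+L-1\}}\lambda^{T-1-t}
 =\Gamma g\,\lambda^{(T-s-L)_+}\le\Gamma g\,\lambda^{(k-s-L)_+}.
\]
That term is therefore at most $\Gamma g\,m_k(v)\le\gamma/2$. Also $2cR\lambda^N\le\gamma/2$ and $\sigma(M,v)\ge\gamma$. Thus $H_iCx_T\le h_i$.
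\end{proof}

Inclusion \eqref{eq:inclusion} holds for every $N$ satisfying \eqref{eq:N}. Extra length makes rejections better informed. If $N_0\le N$ is also a valid horizon, the tests with $j\ge N_0$ hold throughout $\cV_k$. A rejected $v\in\cV_k$ is then unsafe for a model and history that explain at least the last $\min\{k,N-N_0\}$ transitions.

\subsection{Matched comparison with tube certificates}

Use the same model set, error bounds, and constraints in both designs. The gain of \citet{ng26} bounds an induced norm of every $A_M$, so $q<1$ implies \eqref{eq:schur}. Each reference certified there is safe to hold for every model and every physical history compatible with the current measured history. It therefore lies in $\cO_k$, and has $\sigma_k(v)\ge0$ by Proposition~\ref{prop:margin}. By \eqref{eq:inclusion}, $\cC_k$ contains all such references outside the band $0\le\sigma_k(v)<\gamma$, whatever the norm, nominal model, and horizon of the tube.

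The gap can be large. For $\beta\in(0,1]$, consider the family with $L=0$ and $\epsilon=0$ given by
\begin{equation}
 y^+=v+A_\vartheta(y-v)+w,\qquad
 A_\vartheta=\beta\begin{bmatrix}0&\vartheta\\1-\vartheta&0\end{bmatrix},
 \qquad\vartheta\in[0,1],
 \label{eq:gap}
\end{equation}
with constraints $\|y\|\le1$ and $\|v\|\le1$. It has unit steady-state gain, and it is the data-consistent set for this prior and a record taken at rest.

\begin{proposition}[Separation from current-history certificates]
\label{prop:gap}
Let $\bar w>0$ in \eqref{eq:gap}.
\begin{enumerate}
\item \textit{Fixed models.} We have $\varrho=\beta/2$ and $\sigma_0(v)\ge1-\|v\|-8\bar w/3$.
\item \textit{Invariant sets.} Let a set of pairs $(y,v)$ with $\|y\|\le1$ be invariant under the held reference for every model and disturbance. If $\beta<1$, its pairs satisfy $\|v\|\le1-\bar w/(1-\beta)$. If $\beta=1$, it is empty.
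\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Fixed models.} We have $A_\vartheta^2=\beta^2\vartheta(1-\vartheta)I$ and $\|A_\vartheta\|\le1$. This gives the spectral radius and $\sum_t\|A_\vartheta^t\|\le2/(1-1/4)=8/3$.

\textit{Invariant sets.} Alternate $\vartheta=1,0,1,\ldots$ and use either constant disturbance $w=\pm\bar w(1,1)^\top$. Let $s_t$ be the second entry of $y_t-v$ at even times and the first at odd times. Then $s_{t+1}=\beta s_t\pm\bar w$. This sequence is unbounded for $\beta=1$. Otherwise it tends to $\pm\bar w/(1-\beta)$ along both coordinates.
\end{proof}

The exact-measurement admissible set of \citet[Proposition~4]{ng26} has the invariance property in part~2. For $\bar w=0.1$ and $\beta>0.9$, every such set is empty. In the same case, $\gamma=1/30$ gives $\cV_0\supseteq\{v:\|v\|\le0.7\}$, and $0\in\cC_0$ for a plant at rest.

\subsection{Margins under online pruning}

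The \emph{pruned} design applies the residual test of \citet{ng26} to each online transition:
\begin{equation}
 \cP_{k+1}=\bigl\{M\in\cP_k:\
 |(\widetilde y_{k+1}-M\widetilde\phi_k)_l|\le\bar w+\epsilon(1+\|(F_M)_l\|_1)
 \ \text{ for all }l\bigr\}.
 \label{eq:prune}
\end{equation}
These sets are compact and contain $\Theta$ by the triangle inequality.

For $\kappa\ge0$, call the error sequence \emph{$\kappa$-rich} if the following holds. For every $\kappa'>\kappa$ and every finite list of vertices of $\cW\times\mathcal N$, infinitely many blocks of consecutive pairs $(w_k,\nu_k)$ match the list to within $\kappa'$. Independent, identically distributed pairs whose support contains all vertices are $0$-rich almost surely. This follows from the second Borel--Cantelli lemma on disjoint blocks, applied to countably many lists and tolerances. A positive $\kappa$ allows the supplied bounds to be loose.

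\begin{proposition}[Limiting margin]
\label{prop:learn}
Let the errors be $\kappa$-rich. Suppose that the references lie in $\cV$ and converge to $\bar v$, however they are generated.
\begin{enumerate}
\item \textit{Recovery of the margin.} The sets \eqref{eq:prune} satisfy
$\lim_k\sigma_k(\bar v)\ge\sigma(\Theta,\bar v)-5c\Gamma^2\kappa$.
\item \textit{Converse.} If $\kappa=0$ and $Hy_k\le h$ for all $k$, then $\sigma(\Theta,\bar v)\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Extreme sums.} For absolutely summable sequences of rows $f_t$ and $f'_t$, richness gives
\begin{equation}
 \limsup_{k\to\infty}\sum_{t=0}^k(f_tw_{k-t}+f'_t\nu_{k-t})
 \ge(\bar w-\kappa)\sum_t\|f_t\|_1+(\epsilon-\kappa)\sum_t\|f'_t\|_1 .
 \label{eq:rich}
\end{equation}
Indeed, choose vertices with the signs of $f_t$ and $f'_t$ for $t<n$. At infinitely many $k$, the last $n$ error pairs match them to within $\kappa'$. The remaining terms tend to zero with $n$, uniformly in $k$. Let $\kappa'\downarrow\kappa$ and $n\to\infty$.

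Also, \eqref{eq:expand} and $v_k\to\bar v$ give
\begin{equation}
 \phi_k=\bar\phi(\Theta,\bar v)
 +\col\Bigl(\sum_{t=0}^{k-1}A_\Theta^tEw_{k-1-t},\,0\Bigr)+o(1).
 \label{eq:asym}
\end{equation}

\textit{Recovery of the margin.} Let $M\in\cP_\infty:=\bigcap_k\cP_k$. Use $\Delta$ and $\theta_l$ from Proposition~\ref{prop:margin}, and put $a_l=\|(F_M)_l\|_1$. The residual in \eqref{eq:prune} equals
\[
 \Delta_l\phi_k+(w_k)_l+(\nu_{k+1})_l-(F_M)_l\col(\nu_k,\ldots,\nu_{k-L}).
\]
By \eqref{eq:asym}, it is $\Delta_l\bar\phi(\Theta,\bar v)+o(1)$ plus a sum of the form in \eqref{eq:rich} at time $k+1$. Each error sample occurs in that sum only once. The disturbance coefficients have total absolute value $1+\theta_l$, and the sensor coefficients have total absolute value $1+a_l$. Apply \eqref{eq:rich} to the sum or its negative, according to the sign of the constant term. Since $M$ is never removed,
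\[
 |\Delta_l\bar\phi(\Theta,\bar v)|+(\bar w-\kappa)(1+\theta_l)+(\epsilon-\kappa)(1+a_l)
 \le\bar w+\epsilon(1+a_l).
\]
Using $a_l\le c$ and $\theta_l\le2c\Gamma$, we obtain
\[
 |\Delta_l\bar\phi(\Theta,\bar v)|+\bar w\theta_l\le\kappa(2+a_l+\theta_l)\le5c\Gamma\kappa .
\]
Now \eqref{eq:compare} gives $\sigma(M,\bar v)\ge\sigma(\Theta,\bar v)-5c\Gamma^2\kappa$. Minimizers defining $\sigma_k(\bar v)$ have an accumulation point in $\cP_\infty$. Continuity of $\sigma$ and monotonicity in $k$ prove part~1.

\textit{Converse.} By \eqref{eq:rich} and \eqref{eq:asym}, for every $i$,
\[
 h_i\ge\limsup_kH_iy_k\ge H_iC\bar z(\Theta,\bar v)+\bar w\sum_t\|H_iCA_\Theta^tE\|_1 .
 \qedhere
\]
\end{proof}

The set $\cP_\infty$ need not be a singleton. Only its margin at the limiting reference is recovered, and this is enough to keep the governor moving.

\subsection{Robust reference governor}

The update is the usual scalar one, with $\cC_k$ as its test:
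\begin{equation}
\begin{gathered}
 \mathcal A_k=\{\alpha\in[0,1]:v_{k-1}+\alpha(r_k-v_{k-1})\in\cC_k\},\\
 \alpha_k=\max\mathcal A_k,\qquad v_k=v_{k-1}+\alpha_k(r_k-v_{k-1}).
\end{gathered}
\label{eq:update}
\end{equation}

\begin{theorem}[Recursive feasibility, constraint satisfaction, and attainment]
\label{thm:main}
Let the compact set $\cP$ contain $\Theta$ and satisfy \eqref{eq:schur}. Choose $R$, $\gamma$, and $N$ as in \eqref{eq:R} and \eqref{eq:N}. Suppose that $Hy_0\le h$ and $v_{-1}\in\cC_0$. For either the fixed or the pruned design, all requests, and all admissible disturbances and sensor errors, the update \eqref{eq:update} has the following properties.
\begin{enumerate}
\item \textit{Feasibility and safety.} For every $k\ge0$, the set $\mathcal A_k$ is compact and contains zero, $Hy_k\le h$, and $v_k\in\cV$. This remains true under any selection from $\mathcal A_k$. If $\cV$ is convex, $\mathcal A_k$ is an interval.

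\item \textit{No propagation loss.} If $\alpha\in[0,1]$ and $v_{k-1}+\alpha(r_k-v_{k-1})\in\cO_k\cap\cV_k$, then $\alpha_k\ge\alpha$.

\item \textit{Bounded intervention.} Let $\cV$ be convex and $r_k\in\cV_k$ for $k_0\le k\le k_1$. Put $D=2\Gamma g\,(L+(1-\lambda)^{-1})$. The number of these times at which $v_k\ne r_k$ is at most
\begin{equation}
 N+L+\frac D\gamma\Bigl(\|r_{k_0}-v_{k_0-1}\|+\sum_{k=k_0+1}^{k_1}\|r_k-r_{k-1}\|\Bigr).
 \label{eq:count}
\end{equation}
In particular, if $r_k=r\in\cV_{k_0}$ for all $k\ge k_0$, then $v_k=r$ whenever
$k\ge k_0+N+L+D\|r-v_{k_0-1}\|/\gamma$.

\item \textit{Attainment at the true-plant margin.} Let $\cV$ be convex, use the pruned design, and let the errors be $\kappa$-rich. Suppose that $r_k=r\in\cV$ for $k\ge k_0$ and
\begin{equation}
 \min\{\sigma(\Theta,v_{k_0-1}),\ \sigma(\Theta,r)\}>\gamma+5c\Gamma^2\kappa .
 \label{eq:threshold}
\end{equation}
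Then $v_k=r$ for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Feasibility and safety.} Suppose that the references applied so far lie in $\cV$ and that $v_{k-1}\in\cC_k$. Then $0\in\mathcal A_k$. Proposition~\ref{prop:window} makes $\mathcal A_k$ compact, and convex when $\cV$ is convex. Any selection gives $v_k\in\cC_k\subseteq\cV$. The same proposition gives $Hy_{k+1}\le h$ and $v_k\in\cC_{k+1}$. Induction proves part~1, and \eqref{eq:inclusion} proves part~2.

\textit{Bounded intervention.} Suppose that $k_0+N+L\le k\le k_1$ and $v_k\ne r_k$, so that $\alpha_k<1$. The convex set $\cV_k$ contains the segment from $v_{k-1}$ to $r_k$. Each candidate $v$ with fraction above $\alpha_k$ is rejected, so Proposition~\ref{prop:window} forces $2\Gamma g\,m_k(v)>\gamma$. Letting the fraction decrease to $\alpha_k$ gives
\[
 \gamma\le2\Gamma g\sum_{s=k_0}^k\lambda^{(k-s-L)_+}d_s,
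 \qquad d_s=\|v_s-v_{s-1}\| .
\]
Sum over all such $k$. Since $\sum_{k\ge s}\lambda^{(k-s-L)_+}=L+(1-\lambda)^{-1}$, their number is at most $(D/\gamma)\sum_{s=k_0}^{k_1}d_s$. Each update follows a segment toward the request, so
\[
 d_s=\|r_s-v_{s-1}\|-\|r_s-v_s\| .
\]
For $s>k_0$, bound the first norm by $\|r_s-r_{s-1}\|+\|r_{s-1}-v_{s-1}\|$. The sum telescopes, and adding the first $N+L$ times gives \eqref{eq:count}. A constant request remains applied once it is reached, which gives the settling bound.

\textit{Attainment at the true-plant margin.} The references move monotonically along the segment from $v_{k_0-1}$ to $r$, so they converge to a point $\bar v$ of it. By concavity, $\sigma(\Theta,\bar v)$ exceeds the right side of \eqref{eq:threshold}. Proposition~\ref{prop:learn} gives a time $k_2$ with $\sigma_{k_2}(\bar v)>\gamma$.

If $\bar v=r$, put $v=r$. Otherwise choose $v$ strictly between $\bar v$ and $r$, so close to $\bar v$ that
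\[
 \sigma_{k_2}(v)\ge\gamma,\qquad 2\Gamma g\|v-\bar v\|<\gamma .
\]
In both cases $v\in\cV_k$ for $k\ge k_2$, and $m_k(v)\to\|v-\bar v\|$. Proposition~\ref{prop:window} gives $v\in\cC_k$ for all large $k$. Since $v$ lies between $v_{k-1}$ and $r$, maximality yields $\|v_k-r\|\le\|v-r\|$. If $\bar v\ne r$, this contradicts $\|v_k-r\|\ge\|\bar v-r\|$. Hence $v=\bar v=r$, and $v_k=r$ for all large $k$.
\end{proof}

For a given $\cP$, the online sensor bound does not enter $\cV_0$. It affects initialization, transients, and the window length, but not the requests covered by part~3 in the fixed design. For $\kappa=0$, Proposition~\ref{prop:learn} shows that the condition on $r$ in part~4 is sharp up to $\gamma$: no safe governor converges to a reference with negative true margin, even if it knows $\Theta$. Part~4 gives no bound on the attainment time.

When the tube certificate of \citet{ng26} exists, one can also retain its references in the band $0\le\sigma_k<\gamma$. Take the union of $\cC_k$ with the references it certifies. Both sets are closed, safe, and hold-invariant along the actual trajectory. Parts~1 and~2 therefore persist, except for the interval property.

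\section{Finite model banks}
\label{sec:bank}

Let $\cP'\subseteq\cP$ be finite, with every member of $\cP$ within distance $\delta$ of $\cP'$ in the induced norm. Run the governor with model set $\cP'$ and disturbance bound $\bar w'=\bar w+\delta R$. Keep $c,\lambda,g,R,\gamma$, and $N$ unchanged. Primes mark the resulting objects.

\begin{proposition}[Finite implementation]
\label{prop:bank}
Suppose that $Hy_0\le h$ and $v_{-1}\in\cC'_0$. Let $\Theta$ be any member of $\cP$.
\begin{enumerate}
\item \textit{Guarantees.} Parts~1--3 of Theorem~\ref{thm:main} hold with the primed sets. Part~4 holds with $13c\Gamma^2R\delta$ added to the right side of \eqref{eq:threshold}, where $\sigma$ and richness refer to the original bounds.

\item \textit{Loss.} We have $\sigma'_k\ge\sigma_0-\Gamma R\delta$. The set $\cO'_k$ contains every $v\in\cV$ with $b_{i,j}(M,x,u_k,v)\le h_i-\Gamma R\delta$ for all $i$, $j\ge1$, $M\in\cP$, and $\|x-\widetilde z_k\|\le\epsilon$.

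\item \textit{Size.} The set $\cC'_k$ is cut out of $\cV$ by at most $n_c(N+1)|\cP'|$ linear inequalities. Each needs at most one linear program online, and none if $\epsilon=0$. The governor stores $N+L$ samples and, if it prunes, one bit per model.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Loss.} Raising $\bar w$ by $\delta R$ changes each envelope and each margin by at most $\Gamma R\delta$. Part~2 follows because $\cP'_k\subseteq\cP$.

\textit{Guarantees.} Choose $\Theta'\in\cP'$ within $\delta$ of $\Theta$. While the references lie in $\cV$, we have $\|\phi_k\|\le R$. The actual run therefore satisfies \eqref{eq:plant} with coefficients $\Theta'$ and disturbances
\[
 w'_k=w_k+(\Theta-\Theta')\phi_k,\qquad\|w'_k\|\le\bar w' .
\]
The preceding proofs are pathwise and use \eqref{eq:R} only through $\|z_k\|\le R$ and $\Gamma gV\le R$. Both inequalities still hold. Theorem~\ref{thm:main} thus applies with $\Theta'$ as the true model.

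The disturbances and the vertices of their box each move by at most $\delta R$. A $\kappa$-rich sequence therefore becomes $(\kappa+2\delta R)$-rich. By \eqref{eq:compare} and $\Gamma\bar w\le R$, the margins of $\Theta$ and $\Theta'$ differ by at most $2\Gamma R\delta$ on $\cV$. Hence $\sigma'(\Theta',v)\ge\sigma(\Theta,v)-3\Gamma R\delta$. The total increase needed in \eqref{eq:threshold} is at most $3\Gamma R\delta+10c\Gamma^2R\delta\le13c\Gamma^2R\delta$.

\textit{Size.} Each model and row contributes one precomputed margin inequality and $N$ stage tests. For a fixed model, the coefficient of $v$ in $b_{i,j}$ does not depend on $x$. Maximizing over $x$ is a linear program with constraints \eqref{eq:explain}, and the test is omitted if that program is infeasible. If $\epsilon=0$, the only possible witness is the measured trajectory.
\end{proof}

If $\cP$ lies in an affine space of dimension $s$, a bank of size $O(\delta^{-s})$ suffices. The exact problem is hard in general. With $\bar w=0$, consider the nilpotent cascade
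\[
 y^{(1)+}=av,\qquad y^{(2)+}=Qy^{(1)},\qquad y^{(3)+}=b^\top y^{(2)},
 \qquad a,b\in[-1,1]^n,
\]
with constraint $y^{(3)}\le h$. Then $\sigma_0(1)=h-\max_{a,b}b^\top Qa$. Computing this maximum for rational $Q$ is NP-hard \citep{ro00}.

\section{Necessity of stability and window length}
\label{sec:limits}

\subsection{Stability of the compatible models}

Fix $x,u,v$. Call a model $M$ \emph{safe} if $b_{i,j}(M,x,u,v)\le h_i$ for all $i$ and all $j\ge1$.

\begin{proposition}[Necessity of Schur stability]
\label{prop:necessary}
Suppose that $\bar w>0$ and $\{y:Hy\le h\}$ is bounded.
\begin{enumerate}
\item \textit{One model.} Every safe model is Schur stable.
\item \textit{Connected sets.} If a connected compact set $\cP$ has a Schur stable member and all its Schur stable members are safe, then \eqref{eq:schur} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{One model.} The histories of a safe model are uniformly bounded. Subtracting the disturbance-free trajectory shows that all sums $\sum_{t<j}A_M^tEw_t$, with $w_t\in\cW$, are uniformly bounded. Suppose that $fA_M=\mu f$ for a nonzero complex row $f$ and $|\mu|\ge1$. The matrix $[\,E\ A_ME\ \cdots\ A_M^LE\,]$ is block triangular with identity diagonal blocks, so $fE\ne0$. Thus the real or the imaginary parts of the rows $fA_M^tE=\mu^tfE$ are not absolutely summable. Choosing disturbances with their signs contradicts the bound.

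\textit{Connected sets.} By part~1, the Schur stable members of $\cP$ are exactly its safe members. Stability is an open condition and safety is a closed one. This nonempty subset is therefore all of $\cP$.
\end{proof}

Thus, for a connected model set, prior knowledge that the true plant is stable does not relax \eqref{eq:schur}.

\subsection{Length of the window}

Take $\epsilon=0$. Call a governor \emph{$W$-justified} if, at each $k\ge W$, its reference ensures $Hy_{k+1}\le h$ for every disturbance and every $M\in\cP$ that fits the last $W$ transitions. The rule used to select the reference is unrestricted. The DDRG of \citet{ng26} is $0$-justified, and our fixed design is $(N-1)$-justified by its test with $j=1$. A governor that relies on older data to establish safety need not belong to this class.

For $\varrho\in(0,1)$ and $\vartheta\in[0,1]$, consider the three scalar outputs
\begin{equation}
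\begin{aligned}
 y^{(1)+}&=v+\tfrac12(1-\varrho)\vartheta\,y^{(2)}+w^{(1)},\\
 y^{(2)+}&=\varrho\,y^{(2)}+(1-\vartheta)\,y^{(3)}+w^{(2)},\\
 y^{(3)+}&=w^{(3)} .
\end{aligned}
\label{eq:lower}
\end{equation}
Let $\bar w=1$, $\cV=[-1,1]$, $y_0=0$, and $v_{-1}=-1$. The constraint is $y^{(1)}\le3/2$. Every model has spectral radius $\varrho$, and $y^{(1)}$ tracks $v$ with unit gain. The disturbance series in \eqref{eq:sigma} equals $1+\vartheta(2-\vartheta)/2$. Its maximum is $3/2$, so $\sigma_0(v)=-v$.

\begin{theorem}[Optimal window length]
\label{thm:lower}
For $0<\gamma\le1$, let $W(\gamma)$ be the least $W$ for which a safe $W$-justified governor achieves $v_k\to-\gamma$ for every model and disturbance sequence in \eqref{eq:lower}. Then
\[
 W(\gamma)\ge\frac{\log(1/(2\gamma))}{\log(1/\varrho)},\qquad
 \lim_{\gamma\downarrow0}\frac{W(\gamma)}{\log(1/\gamma)}=\frac1{\log(1/\varrho)} .
\]
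\end{theorem}

\begin{proof}
\textit{Lower bound.} Let the plant have $\vartheta=0$, with $w^{(1)}=0$ and $w^{(2)}=1$. Choose $w^{(3)}\in\{0,1\}$ so that, from time one, $y^{(3)}$ runs through blocks of $n$ ones followed by $W$ zeros, for $n=1,2,\ldots$. Then $0\le y^{(2)}\le2/(1-\varrho)$ throughout. Let $k_n$ be the first time after block $n$. As $n\to\infty$,
\[
 y^{(2)}_{k_n-W}\to\frac2{1-\varrho},\qquad
 y^{(2)}_{k_n}\to\frac{1+\varrho^W}{1-\varrho}.
\]
For $k_n-W\le t<k_n$ we have $y^{(3)}_t=0$. The residual of the model $\vartheta=1$ on each such transition is
\[
 \bigl(-\tfrac12(1-\varrho)y^{(2)}_t,\ 1,\ w^{(3)}_t\bigr)^\top\in\cW ,
\]
whatever references were applied. That model therefore fits the window, and justification requires
\[
 v_{k_n}+\tfrac12(1-\varrho)y^{(2)}_{k_n}+1\le\tfrac32 .
\]
Letting $n\to\infty$ gives $\varrho^W\le2\gamma$.

\textit{Upper bound.} From $y_0=0$, holding $v=-1$ keeps $y^{(1)}\le1/2$, so $v_{-1}\in\cO_0\cap\cV_0=\cC_0$. The request $-\gamma$ lies in $\cV_0$. Theorem~\ref{thm:main} for the fixed design gives $W(\gamma)\le N-1$. By \eqref{eq:N}, the upper limit of $W(\gamma)/\log(1/\gamma)$ is at most $1/\log(1/\lambda)$. Let $\lambda\downarrow\varrho$.
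\end{proof}

The same argument with $\gamma=0$ shows that no finite window guarantees convergence to the zero-margin request. The example also shows how the test $\cO_k$ can stall with a fixed model set. For $\vartheta=0$ and constant $w=(0,1,1)^\top$, the largest reference that passes its one-step inequality tends to $-1/2$. The request $-1/4$ has margin $1/4$, yet it is rejected at all sufficiently late times.

\section{Numerical certification}
\label{sec:num}

The benchmark of \citet{ng26} is
\[
 y_{k+1}=\vartheta Ky_{k-1}+(I-\vartheta K)v_{k-1}+w_k,\qquad
 K=\begin{bmatrix}1/2&1/4\\-1/4&3/8\end{bmatrix},\qquad\bar w=\tfrac1{32}.
\]
The symmetric output limits are $(1,4/5)$ and the reference limits are $(1,7/8)$. The longest record confines $\vartheta$ to $[0.3173,0.3498]$. From the zero history, with exact measurements and request $r=(1,-5/8)^\top$, the best fraction reported at horizon four is below $0.841$. With the reported gain $q\approx0.620$, the terminal floor requires $\alpha+\bar w/(1-q)\le1$. That design therefore has $\alpha<0.92$ at every horizon.

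The window certificate can be checked by hand. We have $\|\vartheta K\|\le0.2625$ and $\|A_M^j\|\le0.2625^{\lfloor j/2\rfloor}$. Valid constants are
\[
 \lambda=0.52,\quad c=2,\quad g=V=1,\quad R=4.3,\quad\gamma=0.005,\quad N=15 .
\]
Disturbances contribute at most $\bar w/(1-0.2625)<0.0424$ to either output. Hence the initial hold is certified, and $v=0.95r$ has $\sigma_0(v)>0.0076>\gamma$.

The disturbance-free response to $v$ at step $j$ is $v-(\vartheta K)^nv$, where $n=\lfloor j/2\rfloor$. Direct multiplication gives
\[
 Kr=\bigl(\tfrac{11}{32},-\tfrac{31}{64}\bigr)^\top,\qquad
 K^2r=\bigl(\tfrac{13}{256},-\tfrac{137}{512}\bigr)^\top,\qquad
 K^3r=\bigl(-\tfrac{85}{2048},-\tfrac{463}{4096}\bigr)^\top .
\]
For $n\le2$, each output lies between zero and the corresponding entry of $v$. For $n\ge3$, $\|(\vartheta K)^nv\|\le0.35^3\cdot463/4096<0.005$. The disturbed outputs are thus bounded in magnitude by $0.9974$ and $0.642$. It follows that $v\in\cO_0\cap\cV_0$, and Theorem~\ref{thm:main} gives $\alpha_0\ge0.95$.

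\section{Conclusion}

For a compact set of constant models, individual Schur stability suffices for a recursively feasible and safe governor from certified initialization. The window certificate has no propagation loss on references with margin $\gamma$. For a convex reference set it attains each such constant request in $O(1/\gamma)$ samples. With pruning and rich errors, the margin needed for attainment is that of the true plant at the two ends of the reference segment.

The stability condition is necessary under bounded output constraints and a positive disturbance bound. The logarithmic window is optimal within the class and family of Theorem~\ref{thm:lower}. The main practical limitation is the size of the model bank when many parameters are uncertain.

\end{document}
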